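# A Stable, Unit-Invariant Extension of the Kolmogorov-Smirnov Distance Computable in Polynomial Time in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-dimensional Kolmogorov-Smirnov distance $\mathsf{dKS}$ is an integral probability metric, is unchanged by increasing changes of units, and is estimated from $n$ samples at rate $n^{-1/2}$. However, the exponent in its runtime grows with the dimension $d$. We show that these three properties can be had without that cost.

Evaluating distribution functions at symmetric matrices gives a new distance, $\mathsf{mKS}$, which dominates $\mathsf{dKS}$ and equals the classical distance on the line. On $N$ points in $\mathbb R^d$ it can be computed to error $\eta$ in time polynomial in $N$, $d$ and $\log(1/\eta)$. Its expected sampling error is at most $3\cdot 13^d/\sqrt n$. So for every fixed $d$ it can be $\varepsilon$-approximated from samples in $O(\varepsilon^{-c})$ time, with $c$ independent of $d$. A damped variant takes time polynomial in $d$ as well. In contrast, under the randomized Exponential Time Hypothesis, every stable, unit-invariant metric defined by a family of ranges needs time $\varepsilon^{-\Omega(d)}$.

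## 1 Introduction

This paper introduces an extension of the Kolmogorov-Smirnov (KS) distance to $\mathbb R^d$ whose runtime exponent does not depend on $d$.

Suppose two groups of patients are compared by age, blood pressure and drug dose. There is no natural way to trade years against pressure, and the dose could as well be recorded on a logarithmic scale. Jacobs, Namjoo and Phillips [1] recently argued for a short list of properties that a distance on such data should have. We formalize them as three requirements on a metric $D$ between Borel probability measures on $\mathbb R^d$.

* $D$ is an *integral probability metric* (IPM) [2]: $D(\mu,\nu)=\sup_{f\in\mathcal F}|\int f\,d(\mu-\nu)|$ for a fixed family $\mathcal F$ of Borel test functions into $[-1,1]$.
* $D$ is *unit-invariant*: $D(g\mu,g\nu)=D(\mu,\nu)$ whenever $g(x)=(g_1(x_1),\dots,g_d(x_d))$ with every $g_j$ strictly increasing. Here $g\mu$ is the image measure.
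* $D$ is *stable*: for an iid sample $P$ of size $n$ from $\mu$, we have $\mathsf E\,D(\mu,P)\to0$ uniformly in $\mu$. We identify a point set with its empirical measure.

They measure efficiency by the *computational-statistical runtime* (CSR). This is the time needed to approximate $D(\mu,\nu)$ within $\varepsilon$ from samples, with probability $1-\delta$ (by default $2/3$). We use a word RAM that can, in unit time, draw a sample, compare two coordinates, or read a word of a coordinate's digits.

Let $F_\mu$ be the distribution function of $\mu$. It is shown in [1] that
$$\mathsf{dKS}(\mu,\nu)=\sup_{z\in\mathbb R^d}|F_\mu(z)-F_\nu(z)|$$
meets all three requirements and has CSR $\tilde O(\varepsilon^{-2}+\varepsilon^{-d/2})$ for constant $d$. Is the growing exponent a defect of $\mathsf{dKS}$, or is it forced by the requirements? We show that, under a standard hypothesis, it is forced whenever the test functions are indicators of sets. It disappears for a suitable family of real-valued test functions.

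### 1.1 The Matrix Kolmogorov-Smirnov Distance

We replace each threshold $z_j$ by a real symmetric matrix. For such a matrix with spectral decomposition $Z=\sum_t tE_t$, the analog of the indicator of $s\le z$ is the orthogonal projection
$$T_Z(s)=\sum_t \mathbb 1[s\le t]\,E_t .$$
For symmetric matrices $Z_1,\dots,Z_d$ of a common size, which need not commute, set
$$F_\mu(Z_1,\dots,Z_d)=\int T_{Z_1}(x_1)\,T_{Z_2}(x_2)\cdots T_{Z_d}(x_d)\,d\mu(x).$$
With $\|\cdot\|$ the operator norm, the *matrix Kolmogorov-Smirnov distance* is
$$\mathsf{mKS}(\mu,\nu)=\sup_{Z_1,\dots,Z_d}\big\|F_\mu(Z_1,\dots,Z_d)-F_\nu(Z_1,\dots,Z_d)\big\|,$$
where matrices of all sizes are allowed. Matrices of size one give $\mathsf{dKS}$.

Equivalently, $\mathsf{mKS}$ is the IPM with test functions $x\mapsto\langle u,T_{Z_1}(x_1)\cdots T_{Z_d}(x_d)v\rangle$, for unit vectors $u,v$. We write $\|\tau\|_{\mathsf m}$ for the same supremum with a finite signed measure $\tau$ in place of $\mu-\nu$. Rational eigenvalues and a countable dense set of eigenbases give the same supremum, so it is measurable as a function of a sample.

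### 1.2 Properties of mKS

We prove the following for arbitrary distributions, including those with atoms.

* $\mathsf{mKS}$ is a unit-invariant metric and equals the KS distance when $d=1$. For every $\alpha\in(0,1/2)$ it satisfies $\mathsf{dKS}\le\mathsf{mKS}\le 2C_\alpha^d\,\mathsf{dKS}^{\alpha}$ (Theorem 10).
* It is stable, with $\mathsf E\,\mathsf{mKS}(\mu,P)\le3\cdot13^d/\sqrt n$ (Theorem 2). At fixed accuracy, its sample complexity is $\exp(O(\sqrt d))$ (Theorem 3).
* On $N$ points it can be computed within $\eta$ in time polynomial in $N$, $d$ and $\log(1/\eta)$ (Theorem 5). Hence for each fixed $d$ its CSR is $O(\varepsilon^{-c})$, for an absolute constant $c$ (Corollary 6).
* A damped variant, which gives less weight to interactions among many coordinates, meets the three requirements with CSR polynomial in both $d$ and $1/\varepsilon$ (Theorem 11).

We also show that a construction of this kind is needed. Every unit-invariant IPM that is a metric is at least a constant multiple of $\mathsf{dKS}$. If it is also at most a constant multiple, then approximating it is as hard as finding $d$-cliques. This covers every stable, unit-invariant metric defined by a range space (Theorem 9).

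The distance $\mathsf{mKS}$ is a different number from $\mathsf{dKS}$, and we do not compute $\mathsf{dKS}$ faster. Its sample complexity is worse in $d$ than the $O(d/\varepsilon^2)$ of $\mathsf{dKS}$. Our polynomial has high degree, so the algorithms of [1] remain faster in low dimensions.

## 2 Historical Context and Sample Complexity

### 2.1 Other Multi-Dimensional Extensions

Bickel [3] studied $\mathsf{dKS}$, and Peacock [4] used orthants in all $2^d$ directions. The algorithm of [1] compresses the samples and then calls Chan's algorithm for Klee's measure problem [5]. That paper also argues for a conditional lower bound for $\mathsf{dKS}$ from weighted clique problems. Related box discrepancy problems are W[1]-hard in the dimension [6]. These hardness results each concern one family of ranges, whereas Theorem 9 applies to all families that meet the requirements.

Faster methods are known if one gives something up. Maximum mean discrepancy [7] with a Gaussian kernel is an IPM that is easy to compute, but it depends on the units. Transforming each distribution to its copula first [8] removes the units, but then the test functions depend on the distributions being compared. One can also ask only for a test, and not for the value of a distance; see [9] for unions of rectangles and [10] for general Boolean classes. We know of no earlier metric that meets all three requirements with a CSR exponent independent of $d$.

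### 2.2 Connection to Operator Norms

Substituting operators into a function of several variables is classical in the theory of Schur multipliers and the Haagerup tensor norm [11]. Gribling and Laurent [12] express a closely related norm as a semidefinite program. For a tensor of order $d$ and side $N$, their program has size about $N^{\lceil d/2\rceil}$. We avoid this growth by following Gram matrices indexed by the data points. That idea is due to Barnum, Saks and Szegedy [13], who used it for quantum query algorithms.

The main issue is then statistical. The test functions have arbitrarily many parameters, so the VC-dimension argument for $\mathsf{dKS}$ is not available. We replace it with a two-sided version of Bentley's multidimensional divide-and-conquer [14].

### 2.3 Tables of Boxes

A *box* is a product of $d$ intervals, each of which may be open or closed at either end, unbounded, a point, or empty. By inclusion-exclusion and limits, every box $B$ satisfies
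$$|\mu(B)-\nu(B)|\le2^d\,\mathsf{dKS}(\mu,\nu).\tag{1}$$

Fix a probability measure $\pi$ with finite support, and let $R_m=2^{\lceil m/2\rceil}$ and $C_m=2^{\lfloor m/2\rfloor}$. A *table of depth $m$* is an $R_m\times C_m$ array $B=(B_{ab})$ of pairwise disjoint boxes, in which each row has $\pi$-mass at most $1/R_m$ and each column has $\pi$-mass at most $1/C_m$. For a signed measure $\tau$, let $\tau[B]$ be the real matrix with entries $\tau(B_{ab})$.

**Lemma 1.** *There is a finite list of tables, depending only on $\pi$ and containing at most $\binom{m+d-1}{d-1}$ tables of each depth $m\ge0$, such that every signed measure $\tau$ on the support of $\pi$ satisfies*
$$\|\tau\|_{\mathsf m}\le\sum_B\|\tau[B]\|.$$

*Proof.* Abbreviate $T_j=T_{Z_j}$. For a set $J$ of consecutive coordinates, let $T_J(x)$ be the product of the $T_j(x_j)$, $j\in J$, in increasing order. Define
$$\Phi(B,J)=\sup\Big|\sum_{a,b}\int_{B_{ab}}\langle u_a,T_J(x)v_b\rangle\,d\tau(x)\Big|.$$
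The supremum is over all $Z_j$ and all vectors with $\sum_a\|u_a\|^2\le1$ and $\sum_b\|v_b\|^2\le1$. For the depth-$0$ table $B=(\mathbb R^d)$ we have $\Phi(B,[d])=\|\tau\|_{\mathsf m}$. For every table, $\Phi(B,\emptyset)=\|\tau[B]\otimes I\|=\|\tau[B]\|$.

Suppose $B$ has even depth $m$ and $J\neq\emptyset$. Let $j$ be the first element of $J$. In each row $a$ choose a median $t_a$, so that the parts of the row with $x_j<t_a$ and with $x_j>t_a$ each carry at most half of its $\pi$-mass. Split $u_a$ orthogonally as
$$u_a^+=T_j(t_a)u_a,\qquad u_a^-=u_a-u_a^+ .$$
Since $T_j(s)T_j(t)=T_j(\max\{s,t\})$, checking the cases $s<t_a$, $s=t_a$ and $s>t_a$ gives
$$T_j(s)u_a=\mathbb 1[s\le t_a]\,u_a^+ +\mathbb 1[s<t_a]\,T_j(s)u_a^- +\mathbb 1[s>t_a]\,T_j(s)u_a^+ .\tag{2}$$

Let $B'$ have entries $B_{ab}\cap\{x_j\le t_a\}$. It is a table of depth $m$. Let $B''$ replace each row $a$ by two rows, with entries $B_{ab}\cap\{x_j<t_a\}$ and $B_{ab}\cap\{x_j>t_a\}$. It is a table of depth $m+1$.

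Substitute (2) into $\langle u_a,T_J(x)v_b\rangle=\langle T_j(x_j)u_a,T_{J\setminus j}(x)v_b\rangle$. The first term of (2) gives a sum over $B'$ with row vectors $u_a^+$. The other two give a sum over $B''$ with row vectors $u_a^-,u_a^+$. As $\|u_a^-\|^2+\|u_a^+\|^2=\|u_a\|^2$, both families are admissible, so
$$\Phi(B,J)\le\Phi(B',J\setminus j)+\Phi(B'',J).\tag{3}$$
If $m$ is odd, take $j$ to be the last element of $J$ and split the columns and the vectors $v_b$ in the same way. This again gives (3), with depths $m$ and $m+1$.

Apply (3) repeatedly, starting from $(\mathbb R^d)$ and $[d]$. Stop a branch when $J$ is empty, and put its table on the list. Discard a branch when $1/R_m$ is smaller than every atom of $\pi$, since its table then carries no mass. Each listed table of depth $m$ corresponds to a different sequence of $m$ depth increases and $d$ deletions from $J$ that ends with a deletion. There are $\binom{m+d-1}{d-1}$ such sequences. ∎

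We will sum over the list using the identity
$$\sum_{m\ge0}\binom{m+d-1}{d-1}q^m=(1-q)^{-d},\qquad 0<q<1.\tag{4}$$

### 2.4 Sample Complexity

Let $P=(p_1,\dots,p_n)$ be an iid sample from $\mu$. Let $\tau=\frac1n\sum_i\sigma_i\delta_{p_i}$, with independent uniform signs $\sigma_i$. Symmetrization [15, Lemma 2.3.1] gives $\mathsf E\,\mathsf{mKS}(\mu,P)\le2\,\mathsf E\|\tau\|_{\mathsf m}$. Condition on $P$ and apply Lemma 1 with $\pi=P$. The tables do not depend on the signs.

Fix a table $B$ of depth $m$, and let $M=n\,\tau[B]$. If $p_i$ lies in the table, let $a_i$ be its row and $b_i$ its column. Summing over such indices,
$$\|M\|^4\le\operatorname{tr}\big((MM^{\mathsf T})^2\big)=\sum_{i,j,k,l}\sigma_i\sigma_j\sigma_k\sigma_l\,\mathbb 1[b_i=b_j,\ a_j=a_k,\ b_k=b_l,\ a_l=a_i].$$
A term has nonzero expectation only if its indices are equal in pairs. The pairing $i=l$, $j=k$ requires two points in one column, so it contributes at most $n^2/C_m$. Each of the other two pairings requires two points in one row, and contributes at most $n^2/R_m$.

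For both parities of $m$ we have $2/R_m+1/C_m\le3\cdot2^{-m/2}$. Hence
$$\mathsf E\|\tau[B]\|\le3^{1/4}\,2^{-m/8}/\sqrt n .$$
Now apply (4) with $q=2^{-1/8}$. Since $(1-q)^{-1}<13$ and $2\cdot3^{1/4}<3$, we obtain the following.

**Theorem 2.** *For every distribution $\mu$ on $\mathbb R^d$, an iid sample $P$ of size $n$ satisfies*
$$\mathsf E\,\mathsf{mKS}(\mu,P)\le 3\cdot13^d/\sqrt n .$$

### 2.5 High Dimensions

Theorem 2 says nothing until $n$ is exponential in $d$. We improve it by interpolating from the low-dimensional marginals, with a subarc argument in the style of Borwein and Erdélyi [16]. Write $\mu_S$ for the marginal of $\mu$ on $S\subseteq[d]$. For a test function $f$ given by $Z_1,\dots,Z_d,u,v$, consider the complex polynomial
$$h(w)=\int u^{\mathsf T}\prod_{j=1}^d\big(wI+(1-w)T_{Z_j}(x_j)\big)\,v\;d(\mu-P)(x).$$
Then $h(0)=\int f\,d(\mu-P)$. When $|w|=1$ each factor is unitary, so $|h(w)|\le2$.

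Fix $\beta\in(0,1]$, and consider the arc around $1$ that covers a fraction $\beta$ of the unit circle. On this arc $|1-w|\le3.15\beta$, so expanding the product gives
$$|h(w)|\le Y:=\sum_{\emptyset\ne S\subseteq[d]}(3.15\beta)^{|S|}\,\mathsf{mKS}(\mu_S,P_S).$$
By Theorem 2, $\mathsf EY\le3(1+41\beta)^d/\sqrt n\le 3e^{41\beta d}/\sqrt n$.

Jensen's formula bounds $\ln|h(0)|$ by the mean of $\ln|h|$ on the circle, so $|h(0)|\le2^{1-\beta}Y^\beta$. The variable $Y$ does not depend on $f$. Taking the supremum over $f$, and using $\mathsf E[Y^\beta]\le(\mathsf EY)^\beta$, gives
$$\mathsf E\,\mathsf{mKS}(\mu,P)\le3\,e^{41\beta^2d}\,n^{-\beta/2}.\tag{5}$$

Let $L=\ln(3/\varepsilon)$. If $L\le41d$, take $\beta=\sqrt{L/(41d)}$; then (5) is at most $\varepsilon$ once $\ln n\ge26\sqrt{dL}$. If $L>41d$, use Theorem 2. Together these give the next bound.

**Theorem 3.** *For $\varepsilon\in(0,1/2]$ there is a sample size*
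$$n_\varepsilon=\varepsilon^{-2}\exp\Big(O\big(\min\{d,\sqrt{d\log(1/\varepsilon)}\}\big)\Big)$$
*such that $\mathsf E\,\mathsf{mKS}(\mu,P)\le\varepsilon$ for all $\mu$ on $\mathbb R^d$ and all $n\ge n_\varepsilon$.*

Appendix A shows that the order of the exponent is tight for large $d$ and $e^{-d/2}\le\varepsilon\le1/4$. Subexponential bounds of this type are familiar from agnostic learning of conjunctions [17, 18], and we claim no improvement for that problem.

## 3 Computing the Matrix Kolmogorov-Smirnov Distance

Let $P,Q$ have $N$ points $p_1,\dots,p_N$ in total, and let $p_{ij}$ be the $j$th coordinate of $p_i$. Set $\tau_i=1/|P|$ for points of $P$ and $\tau_i=-1/|Q|$ for points of $Q$. In this section $\tau$ is a vector, with $\|\tau\|_1=2$.

Let $\Gamma_j$ consist of the values $p_{ij}$ and one number smaller than all of them. Rounding the eigenvalues of $Z_j$ down to $\Gamma_j$, or up to $\min\Gamma_j$ if they lie below it, changes no $T_{Z_j}(p_{ij})$. So we may assume they lie in $\Gamma_j$. For $t\in\Gamma_j$, let $\Pi_{j,t}$ be the $N\times N$ diagonal matrix with entries $\mathbb 1[p_{ij}\le t]$. These matrices are found by sorting.

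For a positive semidefinite $N\times N$ matrix $G$, written $G\succeq0$, define
$$V(G)=\sup\Big\|\sum_i\tau_i\,T_{Z_d}(p_{id})\cdots T_{Z_1}(p_{i1})\,w_i\Big\|^2 ,$$
over all $Z_j$ and all vectors $w_1,\dots,w_N$ with Gram matrix $G$. If $G=\mathbf 1\mathbf 1^{\mathsf T}$, all $w_i$ are the same unit vector. Transposition preserves the operator norm, so $V(\mathbf 1\mathbf 1^{\mathsf T})=\mathsf{mKS}(P,Q)^2$.

**Lemma 4.** *Put $Y_d=\tau\tau^{\mathsf T}$. Then $V(G)$ is the infimum of $\operatorname{tr}(GY_0)$ over symmetric $N\times N$ matrices $Y_0,\dots,Y_{d-1}$ satisfying*
$$Y_{j-1}\succeq\Pi_{j,t}\,Y_j\,\Pi_{j,t}\qquad\text{for all }j\in[d],\ t\in\Gamma_j.\tag{6}$$

*Proof.* We first show that $V(G)$ is the maximum of $\tau^{\mathsf T}G_d\tau$ over matrices $X_{j,t}\succeq0$ and $G_0=G,G_1,\dots,G_d$ with
$$G_{j-1}=\sum_{t\in\Gamma_j}X_{j,t},\qquad G_j=\sum_{t\in\Gamma_j}\Pi_{j,t}X_{j,t}\Pi_{j,t}\qquad(j\in[d]).\tag{7}$$

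Given $Z_j=\sum_ttE_{j,t}$ and the $w_i$, put $w_i^0=w_i$ and
$$w_i^j=T_{Z_j}(p_{ij})w_i^{j-1}=\sum_t\mathbb 1[p_{ij}\le t]\,E_{j,t}w_i^{j-1}.$$
Let $G_j$ be the Gram matrix of the $w_i^j$, and $X_{j,t}$ that of the $E_{j,t}w_i^{j-1}$. Eigenspaces are orthogonal, so (7) holds. The objective equals $\|\sum_i\tau_iw_i^d\|^2$.

Conversely, take a solution of (7), and choose $w_i^0\in\mathbb R^{N(N+1)}$ with Gram matrix $G$. Suppose that $Z_1,\dots,Z_{j-1}$ have been built and that the $w_i^{j-1}$ have Gram matrix $G_{j-1}$. Split the space into orthogonal subspaces $H_t$, $t\in\Gamma_j$, each of dimension at least $N$. Choose vectors $y_{t,1},\dots,y_{t,N}\in H_t$ with Gram matrix $X_{j,t}$.

The vectors $\sum_ty_{t,i}$ also have Gram matrix $G_{j-1}$, so some orthogonal map $O$ takes them to the $w_i^{j-1}$. Let $Z_j$ act as multiplication by $t$ on $OH_t$. Then $E_{j,t}w_i^{j-1}=Oy_{t,i}$, so the $w_i^j$ have Gram matrix $G_j$. By induction, every solution of (7) is realized.

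Finally, eliminate $G_1,\dots,G_d$ using the second equation of (7), and attach the multiplier $Y_{j-1}$ to the first. The dual semidefinite program is (6). The point $Y_j=(d+4-j)I$, $0\le j<d$, satisfies every constraint with slack at least $I$, because $\|\tau\|_2^2\le4$. For the largest $t\in\Gamma_j$ we have $\Pi_{j,t}=I$, so every feasible point has
$$Y_0\succeq Y_1\succeq\dots\succeq Y_d\succeq0.\tag{8}$$
Thus (6) is strictly feasible and its objective is bounded below. By conic duality [19], the two programs have the same value. ∎

To solve (6) in polynomial time we need a bounded feasible region. Take $G=\mathbf 1\mathbf 1^{\mathsf T}+\eta^2I$ for a rational $\eta\in(0,1]$. After enlarging the space, vectors with this Gram matrix have the form $w_i=u+\eta e_i$, with $u,e_1,\dots,e_N$ orthonormal. Products of projections are contractions, so
$$\big|\sqrt{V(G)}-\mathsf{mKS}(P,Q)\big|\le\eta\|\tau\|_1=2\eta .$$
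In particular $V(G)\le16$. By (8), the objective is at least $\eta^2\operatorname{tr}Y_0$. So adding the constraint $\operatorname{tr}Y_0\le17/\eta^2+N(d+5)$ does not change the infimum.

By (8) again, the resulting convex set lies in a ball of radius $\mathrm{poly}(N,d,1/\eta)$. It contains the Frobenius ball of radius $1/2$ around the strictly feasible point above. Testing positive semidefiniteness gives a polynomial-time separation oracle. For such a set, the ellipsoid method [20] finds the minimum of a rational linear function within $\eta^2$ in time $\mathrm{poly}(N,d,\log(1/\eta))$. Taking a square root gives $\mathsf{mKS}(P,Q)$ within $O(\eta)$, and rescaling $\eta$ proves the following.

**Theorem 5.** *Given $P,Q\subset\mathbb R^d$ with $N$ points in total and $\eta\in(0,1/2]$, one can deterministically compute $\hat v$ with $|\hat v-\mathsf{mKS}(P,Q)|\le\eta$ in time polynomial in $N$, $d$ and $\log(1/\eta)$.*

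### 3.1 Approximate Computation from Samples

Draw $n$ points $P$ from $\mu$ and $n$ points $Q$ from $\nu$, and compute $\hat v$ by Theorem 5 with $\eta=1/n$. By the triangle inequality, $\mathsf{mKS}(P,Q)$ differs from $\mathsf{mKS}(\mu,\nu)$ by at most $\Delta=\mathsf{mKS}(\mu,P)+\mathsf{mKS}(\nu,Q)$.

Changing one of the $2n$ points changes $\Delta$ by at most $2/n$. So McDiarmid's inequality [21] gives $\Pr[\Delta>\mathsf E\Delta+t]\le e^{-nt^2/4}$. Let $\rho_d(n)$ be the best of the bounds in Theorem 2 and (5). Then with probability at least $1-\delta$,
$$|\hat v-\mathsf{mKS}(\mu,\nu)|\le\varepsilon(n,\delta):=2\rho_d(n)+2\sqrt{\frac{\ln(1/\delta)}{n}}+\frac1n.\tag{9}$$
Choosing $n$ as in Theorem 3, plus $O(\varepsilon^{-2}\log(1/\delta))$, bounds the CSR.

**Corollary 6.** *Consider distributions $\mu,\nu$ on $\mathbb R^d$ accessed through samples, and $\varepsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, one can compute $\mathsf{mKS}(\mu,\nu)$ within $\varepsilon$ in time*
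$$\mathrm{poly}\big(d,1/\varepsilon,\log(1/\delta)\big)\cdot\exp\Big(O\big(\min\{d,\sqrt{d\log(1/\varepsilon)}\}\big)\Big).$$
*The degree of the polynomial and the implied constants are absolute.*

## 4 Hardness of Alternative Formulations

One might hope to get Corollary 6 without matrices, from a well-chosen family of ranges. We show that this is unlikely.

In this section $d\ge2$ is fixed, and $D$ is any unit-invariant IPM that is a metric. Its test functions define a unit-invariant norm $\|\tau\|_D$ on finite signed measures of total mass zero, since each such measure is a multiple of some $\mu-\nu$. Constants may depend on $D$.

### 4.1 Comparison with dKS

Cut each axis $j$ into consecutive intervals $I_{j,1},\dots,I_{j,k}$. The *spreading* of $\tau$ is the measure $\tau'$ that places the mass $\tau(\prod_jI_{j,i_j})$ uniformly on the unit cube $\prod_j(i_j-1,i_j]$, for every $(i_1,\dots,i_d)$.

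**Lemma 7.** *Every spreading satisfies $\|\tau'\|_D\le\|\tau\|_D$. Moreover, $D\ge c\cdot\mathsf{dKS}$ for some $c>0$.*

*Proof.* Fix $\eta\in(0,1)$ and a strictly increasing $\psi:\mathbb R\to(0,1)$. Let $\xi_1,\dots,\xi_d$ be independent and uniform on $[0,1]$, and set
$$g_j(s)=i-1+(1-\eta)\xi_j+\eta\,\psi(s)\qquad\text{for }s\in I_{j,i}.$$
Each $g_j$ is strictly increasing, so every test function satisfies $|\int f\circ g\,d\tau|\le\|\tau\|_D$.

For fixed $x$, the point $g(x)$ is uniform on a subcube of volume $(1-\eta)^d$ inside the unit cube assigned to $x$. Hence $\mathsf Ef(g(x))$ is within $2d\eta$ of the mean of $f$ on that unit cube. Integrating against $\tau$ and letting $\eta\to0$ gives $|\int f\,d\tau'|\le\|\tau\|_D$.

For the second claim, cut axis $j$ into $(-\infty,z_j]$ and $(z_j,\infty)$. The spreadings then lie in one finite-dimensional space, whatever $z$ and $\tau$ are. On that space $\|\cdot\|_D$ is a norm, so for some $c>0$ we have $\|\tau'\|_D\ge c\,|\tau'((0,1]^d)|=c\,|F_\tau(z)|$. ∎

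**Lemma 8.** *If $D$ is stable and its test functions are indicators of ranges, then $D\le C\cdot\mathsf{dKS}$ for some $C$.*

*Proof.* Choose $n_0$ such that samples of size $n_0$ have $\mathsf E\,D(\mu,P)<1/2$ for all $\mu$. Fix a range $A$, and let $A_t=\{y\in\mathbb R^{d-1}:(t,y)\in A\}$ be its slices along the first axis. We claim that $t\mapsto A_t$ has fewer than $4n_0$ maximal intervals of constancy, counting single points as intervals.

Otherwise there are $s_1<t_1<\dots<s_m<t_m$, with $m=2n_0$, such that $A_{s_i}\ne A_{t_i}$ for all $i$. Choose $y_i$ in exactly one of these two slices. Let $\mu$ be uniform on the $m$ points $(i,y_i)$.

Given any sample $P$ of size $n_0$, send each $i$ to $s_i$ or $t_i$ so that exactly the unsampled points land in $A$. This extends to a strictly increasing map of the first axis. So $D(\mu,P)\ge1/2$ for every sample, a contradiction.

The same claim holds for every axis. Moving one coordinate within its interval of constancy does not change membership in $A$. Hence $A$ is a disjoint union of at most $(4n_0)^d$ boxes, and (1) gives the lemma with $C=(8n_0)^d$. ∎

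### 4.2 Reduction from Clique

Now assume only that $D\le C\cdot\mathsf{dKS}$. Cliques can be encoded by boxes, as in Chan [22], but the gap this creates is far smaller than the unknown distortion $C/c$. We remove the distortion with the idea behind James's theorem that $c_0$ is not distortable [23].

Take a rational array $A$ on $[k]^d$, extended by zero to $\mathbb Z^d$. Let $\tau_A$ be the signed measure that has constant density on each unit cube and whose distribution function equals $A$ on $\mathbb Z^d$. It has total mass zero and depends linearly on $A$. Its distribution function is multilinear on each cube, so its largest absolute value is $\|A\|_\infty$. If $A$ is the indicator of a box of indices, then $\tau_A$ consists of $2^d$ cubes of mass $\pm1$.

Let
$$\lambda=\sup\{\|\tau_A\|_D:\ \|A\|_\infty\le1\},$$
over arrays of all sizes. Then $0<\lambda\le C$. Put $K=\binom d2$, and fix an array $U$ on some $[k]^d$ with
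$$\|U\|_\infty\le1,\qquad\|\tau_U\|_D\ge\Big(1-\frac1{2K}\Big)\lambda .$$
This array and a rational approximation of $\lambda$ depend only on $D$, and are built into the reduction.

Consider a graph on vertex set $[v]$ with at least one edge. For $a\in[v]^d$, let $A(a)$ count the pairs $i<j$ for which $a_ia_j$ is an edge. Define an array $W$ on $[kv]^d$ by
$$W\big((b-\mathbf 1)v+a\big)=U(b)\,A(a),\qquad b\in[k]^d,\ a\in[v]^d .$$

If the graph has no $d$-clique, then $\|W\|_\infty\le K-1$, so $\|\tau_W\|_D\le(K-1)\lambda$.

If $a^*$ is a $d$-clique, cut axis $j$ into right-closed intervals at the points $(b-1)v+a_j^*$, $b\in[k]$. The resulting spreading of $\tau_W$ has distribution function $K\cdot U$ on $\mathbb Z^d$, so it equals $K\tau_U$. Lemma 7 gives $\|\tau_W\|_D\ge(K-\frac12)\lambda$.

The array $W$ is a combination of $O(v^2)$ box indicators, one for each $b$, each pair $i<j$ and each oriented edge. The coefficients are entries of $U$. Collecting positive and negative cubes, we can write $\tau_W=M(\mu-\nu)$. Here $M=O(v^2)$, and $\mu,\nu$ are mixtures of uniform distributions on $O(v^2)$ unit cubes.

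The entries of $U$ have a fixed common denominator. So after $O(v^2)$ preprocessing, a cube can be sampled by table lookup. The digits of a point in it are generated as they are needed, in constant expected time per operation. An estimate of $D(\mu,\nu)$ within $\lambda/(5M)=\Omega(v^{-2})$ separates the two cases.

The randomized Exponential Time Hypothesis (ETH) implies that 3-SAT with $m$ clauses needs randomized time $2^{\Omega(m)}$ [24]. Splitting the clauses into $d$ groups reduces it to $d$-clique on at most $d\cdot7^{\lceil m/d\rceil}$ vertices. So under this hypothesis $d$-clique needs time $v^{\Omega(d)}$. With Lemma 8, we have proved the following.

**Theorem 9.** *Fix $d\ge2$, and let $D$ be a unit-invariant IPM on $\mathbb R^d$ that is a metric. Suppose that $D\le C\cdot\mathsf{dKS}$ for some $C$, as is the case whenever $D$ is stable and defined by a family of ranges. If $D$ has CSR $O(\varepsilon^{-a})$, then $d$-clique on $v$ vertices can be decided with bounded error in expected time $O(v^{2a}+v^2)$. Under the randomized ETH it follows that $a=\Omega(d)$, with an absolute implied constant.*

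This covers $\mathsf{dKS}$, Peacock's distance, and the distances given by rectangles or by unions of a bounded number of rectangles. With Lemma 7, it also explains the shape of our solution. Under the randomized ETH, an efficient metric of this kind in high dimensions must dominate a multiple of $\mathsf{dKS}$, and its ratio to $\mathsf{dKS}$ must be unbounded.

## 5 mKS as an Integral Probability Metric

It remains to check that $\mathsf{mKS}$ has the structural properties of $\mathsf{dKS}$, and that it is small whenever $\mathsf{dKS}$ is.

**Theorem 10.** *The distance $\mathsf{mKS}$ is a unit-invariant metric on the Borel probability measures on $\mathbb R^d$, and it equals the KS distance for $d=1$. For $\alpha\in(0,1/2)$ and $C_\alpha=2^\alpha/(1-2^{\alpha-1/2})$,*
$$\mathsf{dKS}(\mu,\nu)\le\mathsf{mKS}(\mu,\nu)\le2\,C_\alpha^d\,\mathsf{dKS}(\mu,\nu)^\alpha .$$

*Proof.* Matrices of size one give the lower bound. Every IPM is a pseudometric, and distribution functions determine measures, so $\mathsf{mKS}$ is a metric. For $d=1$, the matrix $F_\mu(Z)-F_\nu(Z)=\sum_t(F_\mu(t)-F_\nu(t))E_t$ has norm at most the KS distance.

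Let $g_j$ be strictly increasing. Then $T_Z(s)=T_{g_j(Z)}(g_j(s))$, which gives $\mathsf{mKS}(\mu,\nu)\le\mathsf{mKS}(g\mu,g\nu)$. Conversely, $T_Z(g_j(s))=\sum_t\mathbb 1[g_j(s)\le t]E_t$. Each set $\{s:g_j(s)\le t\}$ is empty, all of $\mathbb R$, or a left half-line, so its indicator is a pointwise limit of indicators of closed left half-lines. Hence $T_Z\circ g_j$ is a pointwise limit of functions $T_{Z'}$. Dominated convergence gives the reverse inequality.

For the upper bound, first let $\mu,\nu$ have finite support. Put $\varepsilon=\mathsf{dKS}(\mu,\nu)$, and apply Lemma 1 with $\tau=\mu-\nu$ and $\pi=(\mu+\nu)/2$. In a table of depth $m$, the absolute row sums of $\tau[B]$ are at most $2/R_m$, and the absolute column sums are at most $2/C_m$. The operator norm is at most the geometric mean of these bounds, so $\|\tau[B]\|\le2\cdot2^{-m/2}$. By (1) and the Frobenius norm, also $\|\tau[B]\|\le2^d\varepsilon\,2^{m/2}$.

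Combining the two bounds with weights $1-\alpha$ and $\alpha$ gives
$$\|\tau[B]\|\le2\,(2^d\varepsilon)^\alpha\,2^{-m(1/2-\alpha)},$$
and (4) finishes this case. For general $\mu,\nu$, apply the result to samples and let their size grow. Both distances converge in probability by Theorem 2. ∎

The definition multiplies the coordinates in a fixed order. If that is unwanted, one can average $\mathsf{mKS}$ over all $d!$ orders. The average is an IPM that satisfies Theorems 2, 3 and 10. It also satisfies Corollary 6, by sampling $O(\varepsilon^{-2}\log(1/\delta))$ orders.

### 5.1 A Variant with Polynomial Dependence on the Dimension

For rational $\theta\in(0,1]$, define $\mathsf{mKS}_\theta$ by replacing every $T_Z(s)$ with $(1-\theta)I+\theta T_Z(s)$. It is a unit-invariant IPM, by the proof of Theorem 10.

Section 3 applies with $(1-\theta)I+\theta\Pi_{j,t}$ in place of $\Pi_{j,t}$. The argument there used only that these matrices are diagonal, have entries in $[0,1]$, and include $I$. Expanding the product and applying Theorem 2 to each marginal gives
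$$\mathsf E\,\mathsf{mKS}_\theta(\mu,P)\le\sum_{S\subseteq[d]}\theta^{|S|}(1-\theta)^{d-|S|}\,\frac{3\cdot13^{|S|}}{\sqrt n}=\frac{3(1+12\theta)^d}{\sqrt n}.$$

For a lower bound, use scalars $z_j$. The $j$th factor tends to $1$ as $z_j\to\infty$ and to $1-\theta$ as $z_j\to-\infty$. So $\prod_{j\in S}\theta\,\mathbb 1[x_j\le z_j]$ is a signed sum of $2^{|S|}$ pointwise limits of test functions, and
$$\mathsf{mKS}_\theta(\mu,\nu)\ge(\theta/2)^{|S|}\,\mathsf{dKS}(\mu_S,\nu_S).$$
The case $S=[d]$ shows that it is a metric. Now take $\theta=1/d$, so that $(1+12\theta)^d\le e^{12}$, and argue as for (9).

**Theorem 11.** *The distance $\mathsf{mKS}_{1/d}$ is a unit-invariant IPM and a metric, and equals the KS distance for $d=1$. It is at least $(2d)^{-k}$ times the $\mathsf{dKS}$ distance between the marginals on any $k$ coordinates. Its expected sampling error is $O(n^{-1/2})$ with an absolute constant, and its CSR is polynomial in $d$, $1/\varepsilon$ and $\log(1/\delta)$.*

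## 6 Application to Two-Sample Hypothesis Testing

Given $n$ iid samples from each of $\mu$ and $\nu$, we wish to test whether $\mu=\nu$. A test is called *precise* in [1] if its level is guaranteed at every sample size, without asymptotics or simulation. Inequality (9), together with $\mathsf{mKS}\ge\mathsf{dKS}$, gives such a test. It also gives a confidence interval for the size of the difference.

**Corollary 12.** *Let $\hat v$ be computed as in Section 3.1, in time polynomial in $n$ and $d$. The interval $\hat v\pm\varepsilon(n,\delta)$ contains $\mathsf{mKS}(\mu,\nu)$ with probability at least $1-\delta$. The test that rejects when $\hat v>\varepsilon(n,\delta)$ has level $\delta$. It has power at least $1-\delta$ whenever $\mathsf{dKS}(\mu,\nu)>2\varepsilon(n,\delta)$.*

Table 1 compares the distances discussed.

| Distance | Unit-invariant | CSR for fixed $d$ |
|---|---|---|
| Gaussian kernel distance [7] | No | $\varepsilon^{-O(1)}$ |
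| $\mathsf{dKS}$ [1] | Yes | $\tilde O(\varepsilon^{-2}+\varepsilon^{-d/2})$ |
| Any range-space metric in Theorem 9 | Yes | $\varepsilon^{-\Omega(d)}$ under randomized ETH |
| $\mathsf{mKS}$ and $\mathsf{mKS}_{1/d}$ | Yes | $\varepsilon^{-O(1)}$ |

*Table 1: Stable IPMs that are metrics. The constants in the exponents are absolute.*

## 7 Discussion on Future Directions

The program (6) has about $dN^2/2$ variables and $dN$ matrix constraints, so a general-purpose solver will handle only small inputs. We have not implemented it. Its chain structure may allow a much faster solver. The main remaining question is whether some unit-invariant IPM that is a metric has CSR $\tilde O(\varepsilon^{-2})$ in every fixed dimension.

A second question concerns the dependence on $d$. The hard example in Appendix A uses many copies of each coordinate, which commuting thresholds cannot exploit. It would be interesting to find a tractable family of test functions that still contains all orthants but gains nothing from such copies.

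## References

1. P. M. Jacobs, F. Namjoo, J. M. Phillips. Efficient and stable multi-dimensional Kolmogorov-Smirnov distance. arXiv:2504.11299, 2025.
2. A. Müller. Integral probability metrics and their generating classes of functions. *Adv. Appl. Probab.* 29, 1997.
3. P. J. Bickel. A distribution free version of the Smirnov two sample test in the p-variate case. *Ann. Math. Statist.* 40, 1969.
4. J. A. Peacock. Two-dimensional goodness-of-fit testing in astronomy. *MNRAS* 202, 1983.
5. T. M. Chan. Klee's measure problem made easy. *FOCS*, 2013.
6. P. Giannopoulos, C. Knauer, M. Wahlström, D. Werner. Hardness of discrepancy computation and ε-net verification in high dimension. *J. Complexity* 28, 2012.
7. A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *JMLR* 13, 2012.
8. B. Póczos, Z. Ghahramani, J. Schneider. Copula-based kernel dependency measures. *ICML*, 2012.
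9. I. Diakonikolas, D. M. Kane, S. Liu. Testing closeness of multivariate distributions via Ramsey theory. *STOC*, 2024.
10. M. Bun, R. Desai, R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.
11. K. Juschenko, I. G. Todorov, L. Turowska. Multidimensional operator multipliers. *Trans. AMS* 361, 2009.
12. S. Gribling, M. Laurent. Semidefinite programming formulations for the completely bounded norm of a tensor. arXiv:1901.04921, 2019.
13. H. Barnum, M. Saks, M. Szegedy. Quantum query complexity and semi-definite programming. *CCC*, 2003.
14. J. L. Bentley. Multidimensional divide-and-conquer. *Comm. ACM* 23, 1980.
15. A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.
16. P. Borwein, T. Erdélyi. Littlewood-type problems on subarcs of the unit circle. *Indiana Univ. Math. J.* 46, 1997.
17. A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.* 37, 2008.
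18. I. Diakonikolas, D. M. Kane, L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. *COLT*, 2025.
19. A. Ben-Tal, A. Nemirovski. *Lectures on Modern Convex Optimization.* SIAM, 2001.
20. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
21. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
22. T. M. Chan. A (slightly) faster algorithm for Klee's measure problem. *Comput. Geom.* 43, 2010.
23. R. C. James. Uniformly non-square Banach spaces. *Ann. of Math.* 80, 1964.
24. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS* 63, 2001.
25. P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger, M. Kasevich. Interaction-free measurement. *Phys. Rev. Lett.* 74, 1995.

## Appendix A: Tightness of the Sample Complexity

The construction uses the quantum Zeno effect, as in [25]: a sequence of slowly turning projections rotates a vector with little loss of length.

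**Proposition 13.** *For integers $1\le b\le d/5$ there is a distribution $\mu$ on $\{0,1\}^d$ such that every sample $P$ from $\mu$ of size at most $2^{b-1}$ has $\mathsf{mKS}(\mu,P)\ge\frac12e^{-20b^2/d}$.*

*Proof.* Let $m=\lfloor(d-1)/(2b)\rfloor$. Then $m\ge2$ and $m\ge(d-1)/(3b)\ge d/(4b)$. For $y\in\{0,1\}^b$ form a point $x^y$ as follows. Its first $bm$ coordinates list $y_1,\dots,y_b$, each repeated $m$ times. Next comes a middle coordinate equal to $1$, then the first $bm$ coordinates in reverse order, and then zeros. Let $\mu$ be uniform on these $2^b$ points.

We take each $Z_j$ to be an orthogonal projection on $(\mathbb R^2)^{\otimes b}$, so that $T_{Z_j}(0)=I$ and $T_{Z_j}(1)=Z_j$. Let $e_k=(\cos\frac{k\pi}{2m},\sin\frac{k\pi}{2m})$. To the $k$th copy of $y_\ell$, and to its mirror image, assign $e_ke_k^{\mathsf T}$ acting on the $\ell$th tensor factor. Assign a projection $H$ to the middle coordinate, and take $u=v=e_0^{\otimes b}$.

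The value of this test function at $x^y$ is $\langle w_y,Hw_y\rangle$. Here $w_y$ is a tensor product whose $\ell$th factor is $e_0$ if $y_\ell=0$, and $\gamma e_m$ if $y_\ell=1$, with $\gamma=\cos^m\frac{\pi}{2m}$. Since $e_0\perp e_m$, the $w_y$ are mutually orthogonal.

Let $H$ project onto the span of those $w_y$ for which $x^y$ was not sampled. The test function vanishes on $P$. It is at least $\gamma^{2b}$ on the remaining points, which carry at least half of $\mu$. Finally, $\cos t\ge e^{-t^2}$ on $[0,\pi/4]$, so $\gamma^{2b}\ge e^{-5b/m}\ge e^{-20b^2/d}$. ∎

For large $d$ and $e^{-d/2}\le\varepsilon\le1/4$, take $b=\lfloor\sqrt{d\ln(1/(2\varepsilon))/21}\rfloor$. Then error $\varepsilon$ requires $\exp(\Omega(\sqrt{d\log(1/\varepsilon)}))$ samples. In this range the factor $\varepsilon^{-2}$ in Theorem 3 is absorbed by the exponential. So the worst-case sample size needed for $\mathsf E\,\mathsf{mKS}(\mu,P)\le\varepsilon$ is $\exp(\Theta(\sqrt{d\log(1/\varepsilon)}))$.
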